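\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,urlcolor=blue,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\dd}{\,{\rm d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Imp}{\mathbb{A}}
\newcommand{\Pen}{\mathbf{A}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator*{\essinf}{ess\,inf}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[A Short Proof For A Mean Field Game Of Portfolio Trading]
{A Short Proof Of Well-Posedness For A Quadratic Mean Field Game Of Portfolio Trading With Moderate Market Impact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
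This paper revisits the Mean Field Game of portfolio trading of Lehalle and Mouzouni \cite{LM}. Their theorem states that the equilibrium system has a unique solution if execution costs are quadratic, preferences are bounded, the initial density has a finite second moment, and the permanent market impact is small. We give a short proof, in which one linear differential equation solves both PDEs for a given price drift, and the Lax--Milgram lemma then yields existence and uniqueness together. The smallness condition becomes explicit. It holds on every horizon if, for each asset, the impact coefficient is at most four times the smallest terminal penalty. An example with three assets shows that uniqueness can fail when the impact is unrestricted.
\end{abstract}

\maketitle

\section{Introduction}

In the model of Almgren and Chriss \cite{AC}, an investor who unwinds a large position weighs the cost of fast trading against the risk of waiting. When many investors do so at once, their orders move the prices that all of them face, and the problem becomes a game. Cardaliaguet and Lehalle \cite{CL} treated it, for one asset, as a Mean Field Game (MFG) in which the agents interact through their average trading speed. Lehalle and Mouzouni \cite{LM} extended the model to correlated assets, and used it to study how order flows distort measured correlations. Their study rests on \cite[Theorem 2.3]{LM}: for quadratic execution costs, bounded heterogeneous preferences, an initial density with a finite second moment and a small permanent impact, the MFG system has exactly one solution.

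To our knowledge, the proof in \cite{LM} is so far the only one that addresses this statement in its full generality. Its existence part develops the argument of \cite[Proposition 4.1]{CL}. A quadratic ansatz leads to a matrix Riccati equation, and a disintegration of the population leads to a forward-backward system for the mean inventory of each type of investor. Bounds and a commutation property for the Riccati solution turn that system into a contraction, and a moment estimate completes the construction. Uniqueness is treated separately, by an energy computation in the manner of Lasry and Lions \cite{LL} and a regularization.

The proof given here works with the inventory paths of the investors and needs none of these steps. It has two parts. For a given price drift, the paths solve a linear second order equation. They never cross, because the squared distance between two of them is a convex function of time with a nonpositive final slope. Hence they determine both the value function and the distribution of inventories. At equilibrium, the family of all paths solves one linear variational equation. The interaction contributes an exact time derivative to the associated quadratic form, so it leaves only a terminal term, which the terminal penalty and the execution cost absorb when the impact is not too large. The Lax--Milgram lemma then applies. The resulting condition, \eqref{condition} below, is explicit and involves neither the covariance matrix nor the risk aversions.

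The tools are not ours. The first part is the classical method of characteristics \cite[Chapter 3]{Evans}, and Gomes and Voskanyan \cite{GV} describe deterministic games of controls through their families of paths. Strehle \cite{Strehle} inverts a coercive operator to solve a game between finitely many traders with transient impact. Monotone operators are applied to Mean Field Games of controls by Graber and Matter \cite{GM} and by Meynard \cite{Meynard}. The formulation of \cite{Meynard}, on a Hilbert space of controls, is the closest to ours, and our coercivity estimate is a linear, time-integrated form of the displacement monotonicity used there and in \cite{JM}. That a linear permanent impact integrates to a boundary term is familiar since \cite{AC}. Evangelista and Thamsten \cite[Lemma 3.1]{ET} compare this term with the terminal penalty to prove that the reward of one player is concave. They obtain their one-asset stochastic equilibria by a continuation method, under a weak interaction condition, as do Fu, Graewe, Horst and Popier \cite{FGHP}. Our contribution is to apply this comparison to the whole heterogeneous population at once, and to obtain from it a complete elementary proof for the PDE system of \cite{LM}.

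Section \ref{sec-main} recalls the system, solves it for a given drift, and proves the theorem. Section \ref{sec-example}, which is not needed for the proof, exhibits a three-asset market with a large impact and infinitely many equilibria. Some restriction on the impact is therefore necessary, even for uniqueness.

\section{The Equilibrium Of A Crowd Of Portfolio Traders}\label{sec-main}

\subsection{The Mean Field Game System}\label{sec-model}
A continuum of investors trades $d$ assets during $[0,T]$. Each of them has an inventory $q\in\R^d$ and a type $a$ in a closed set $D\subset\R$. The data are the following:
\begin{itemize}
\item the covariance matrix $\Sigma$ of the prices, symmetric and positive definite;
\item the permanent impact $\Imp=\diag(\alpha_1,\dots,\alpha_d)$, $\alpha_i\ge0$: an average trading speed $\mu_t$ gives the prices the drift $\Imp\mu_t$;
\item the execution cost $\eta_iv^2/V_i$ of trading asset $i$ at speed $v$, with $\eta_i,V_i>0$; we set $\kappa_i:=2\eta_i/V_i$ and $K:=\diag(\kappa_1,\dots,\kappa_d)$;
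\item the risk aversion $\gamma^a\ge0$ and the terminal penalty $\Pen^a=\diag(A_1^a,\dots,A_d^a)$, $A_i^a>0$, of type $a$;
\item the initial probability density $m_0$ on $\R^d\times D$.
\end{itemize}
We write $\E$ for the integral in $(q,a)$ against $m_0$. As in \cite{LM}, we assume that
\begin{equation}\label{standing}
a\mapsto(\gamma^a,\Pen^a)\ \text{ is in } L^\infty(D),\qquad \E|q|^2<\infty.
\end{equation}
After discarding a null set of types, $\gamma^a$ and $\Pen^a$ are bounded. With this notation, the MFG system of \cite{LM} for quadratic costs is
\begin{equation}\label{MFG}
\left\{
\begin{aligned}
&\partial_tu^a+\tfrac12K^{-1}\nabla u^a\cdot\nabla u^a+\Imp\mu_t\cdot q=\tfrac12\gamma^a\,\Sigma q\cdot q,
&&u^a(T,q)=-\Pen^aq\cdot q,\\
&\partial_tm+\dive\big(m\,K^{-1}\nabla u^a\big)=0,
&&m(0)=m_0,\\
&\mu_t=\int_{\R^d\times D}K^{-1}\nabla u^a(t,q)\,m(t,q,a)\dd q\dd a,
\end{aligned}
\right.
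\end{equation}
where $\nabla$ and $\dive$ act on $q$. Following \cite{LM}, a \emph{solution} is a pair $(u,m)$, measurable in $(t,q,a)$, such that:
\begin{itemize}
\item for a.e.\ $a$, the function $u^a\in\C^{1,2}([0,T]\times\R^d)$ solves the first line classically, and $|\nabla u^a(t,q)|\le C(1+|q|)$ for some constant $C$;
\item $m\in\C([0,T];L^1(\R^d\times D))$ solves the second line in the sense of distributions, and each $m(t)$ has a finite first moment in $q$.
\end{itemize}
Solutions that agree for a.e.\ $a$ are identified. The type is only a parameter in the second line, so this line holds if and only if it holds in $(0,T)\times\R^d$ for a.e.\ $a$ (test with products $\varphi(t,q)\chi(a)$, where $\varphi$ runs over a countable dense family).

\subsection{Trading Against A Given Drift}
Fix $f\in\C([0,T];\R^d)$. We call \emph{characteristic} of type $a$ any solution $\xi\in\C^2([0,T];\R^d)$ of
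\begin{equation}\label{char}
K\ddot\xi_t=\gamma^a\Sigma\xi_t-f_t,\qquad K\dot\xi_T=-2\Pen^a\xi_T.
\end{equation}
For any absolutely continuous path $z$, integrating the derivative of $K\dot\xi\cdot z$ over $[t,T]$ gives
\begin{equation}\label{parts}
\int_t^T\big(K\dot\xi\cdot\dot z+\gamma^a\Sigma\xi\cdot z-f\cdot z\big)\dd s+2\Pen^a\xi_T\cdot z_T=-K\dot\xi_t\cdot z_t.
\end{equation}

\begin{proposition}\label{prop-drift}
Assume \eqref{standing}. For each $(q,a)$, exactly one characteristic $t\mapsto Q^f_t(q,a)$ of type $a$ starts from $q$ at time $0$. It is measurable in $(t,q,a)$, and $|Q^f_t|+|\dot Q^f_t|\le C(1+|q|)$. The first two lines of \eqref{MFG}, with $f$ in place of $\Imp\mu$, have a unique solution $(u^f,m^f)$, and for this solution the integral in the third line equals $\E\dot Q_t^f$.
\end{proposition}

\begin{proof}
We drop the index $a$.

\emph{The characteristics.} Let $\xi(y)$ be the characteristic with $\xi_T=y$. It solves a linear Cauchy problem, so $\xi_t(y)=X_ty+\xi_t(0)$, where $x_t:=X_ty$ solves \eqref{char} with $f=0$ and $x_T=y$. The function $\rho:=Kx\cdot x$ satisfies
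\[
\ddot\rho=2K\dot x\cdot\dot x+2\gamma\Sigma x\cdot x\ge0,\qquad \dot\rho_T=-4\Pen y\cdot y\le0.
\]
It is therefore nonincreasing, and $KX_ty\cdot X_ty\ge Ky\cdot y$. Thus $X_t$ is invertible, with an inverse bounded uniformly in $(t,a)$. The solution of the Cauchy problem depends continuously on the bounded parameters $(\gamma,\Pen)$. Hence the affine maps $\xi_t$, $\dot\xi_t$ and $\xi_t^{-1}$ have coefficients that are $\C^1$ in $t$, measurable in $a$, and bounded. The claims on $Q^f$ follow, with $Q_t^f=\xi_t\circ\xi_0^{-1}$.

\emph{The value function.} Define $u$ as the reward earned along the characteristics $\xi=\xi(y)$:
\begin{equation}\label{def-u}
u(t,\xi_t):=-\int_t^T\big(\tfrac12K\dot\xi\cdot\dot\xi+\tfrac12\gamma\Sigma\xi\cdot\xi-f\cdot\xi\big)\dd s-\Pen\xi_T\cdot\xi_T.
\end{equation}
Then $u(t,\cdot)$ is a quadratic polynomial with coefficients $\C^1$ in $t$, and it has the required terminal value. Differentiate \eqref{def-u} with respect to $y$ in a direction $e$. By \eqref{parts} with $z=Xe$, we get $\nabla u(t,\xi_t)\cdot X_te=K\dot\xi_t\cdot X_te$ for every $e$, that is,
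\begin{equation}\label{grad}
\nabla u(t,\xi_t)=K\dot\xi_t.
\end{equation}
In particular $|\nabla u(t,q)|\le C(1+|q|)$. Differentiating \eqref{def-u} with respect to $t$ now gives
\[
\partial_tu(t,\xi_t)+K\dot\xi_t\cdot\dot\xi_t=\tfrac12K\dot\xi_t\cdot\dot\xi_t+\tfrac12\gamma\Sigma\xi_t\cdot\xi_t-f_t\cdot\xi_t,
\]
which by \eqref{grad} is the first equation of \eqref{MFG} at the arbitrary point $q=\xi_t(y)$.

If $\tilde u$ is another solution, then $\tilde u-u$ vanishes at time $T$, and subtracting the two equations shows that it is constant along the integral curves of $\frac12K^{-1}(\nabla\tilde u+\nabla u)$. This field is $\C^1$ in $q$ and grows at most linearly, so the curve through any $(t,q)$ extends to time $T$. Hence $\tilde u=u$.

\emph{The density.} By \eqref{grad}, $Q^f$ is the flow of $K^{-1}\nabla u$. Make the change of unknown
\[
n(t,q,a):=m\big(t,Q_t^f(q,a),a\big)\,|\det\nabla Q^f_t|.
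\]
The maps $m(t)\mapsto n(t)$ and their inverses are isometries of $L^1(\R^d\times D)$. They are strongly continuous in $t$, as one sees on continuous compactly supported functions by dominated convergence. So $m\in\C([0,T];L^1)$ if and only if $n\in\C([0,T];L^1)$. For fixed $a$, when $\varphi$ runs over $\C^1_c((0,T)\times\R^d)$, so does $\psi(t,q):=\varphi(t,Q_t^f(q,a))$, and
\[
\iint m\,\big(\partial_t\varphi+K^{-1}\nabla u\cdot\nabla\varphi\big)\dd q\dd t=\iint n\,\partial_t\psi\dd q\dd t.
\]
The second line of \eqref{MFG} thus says exactly that $n(t)=m_0$ for all $t$. Its unique solution $m(t)$ is the image of $m_0$ under $(q,a)\mapsto(Q_t^f(q,a),a)$. The first moment of $m(t)$ is $\E|Q_t^f|<\infty$, and the integral in the third line is $\E[K^{-1}\nabla u(t,Q_t^f)]=\E\dot Q_t^f$.
\end{proof}

\subsection{Existence And Uniqueness}
For any solution of \eqref{MFG}, the drift $f:=\Imp\mu$ is continuous and determined by $u$: evaluate the first equation at the basis vectors of $\R^d$. By Proposition \ref{prop-drift}, the map $f\mapsto(u^f,m^f)$ is therefore a bijection from the continuous solutions of
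\begin{equation}\label{fixed}
f_t=\Imp\,\E\dot Q^f_t,\qquad 0\le t\le T,
\end{equation}
onto the solutions of \eqref{MFG}.

We solve \eqref{fixed} with the Lax--Milgram lemma \cite[Section 6.2.1]{Evans}: \emph{let $b$ be a bounded bilinear form, not necessarily symmetric, on a real Hilbert space, with $b(z,z)\ge c\|z\|^2$ for some $c>0$ and all $z$; then for each bounded linear form $\ell$ there is a unique $x$ such that $b(x,\cdot)=\ell$.}

\begin{theorem}\label{main}
Assume \eqref{standing}, set $\underline A_i:=\essinf_{a\in D}A_i^a\ge0$, and suppose that
\begin{equation}\label{condition}
\alpha_i<4\underline A_i+\frac{4\eta_i}{V_iT},\qquad i=1,\dots,d.
\end{equation}
Then system \eqref{MFG} has exactly one solution. In particular, this is the case whenever $|\Imp|\le\alpha_0:=\min_i2\eta_i/(V_iT)$.
\end{theorem}

\begin{proof}
Let $\X$ be the Hilbert space of families of paths $z_t(q,a)=\int_0^t\dot z_s(q,a)\dd s$ in $\R^d$ with $\|z\|^2:=\E\int_0^T|\dot z|^2\dd t<\infty$. We write $q$ for the family of constant paths, so that $Q^f\in q+\X$. Set
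\[
B(x,z):=\E\Big[\int_0^T\big(K\dot x\cdot\dot z+\gamma^a\Sigma x\cdot z\big)\dd t+2\Pen^ax_T\cdot z_T\Big],
\]
\[
b(x,z):=B(x,z)-\int_0^T\Imp\,\E\dot x\cdot\E z\dd t.
\]
Averaging \eqref{parts} at $t=0$ gives, for every continuous $f$,
\begin{equation}\label{weak}
B(Q^f,z)=\int_0^Tf\cdot\E z\dd t\qquad\text{for all }z\in\X.
\end{equation}

\emph{Coercivity.} The components of any $z\in\X$ satisfy $|z_t^i|^2\le T\int_0^T|\dot z^i|^2\dd s$. With \eqref{standing}, this shows that $b$ and $b(q,\cdot)$ are bounded on $\X$. Since $z_0=0$, Jensen's inequality gives
\[
\int_0^T\Imp\,\E\dot z\cdot\E z\dd t=\tfrac12\,\Imp\,\E z_T\cdot\E z_T\le\tfrac12\,\E\big[\Imp z_T\cdot z_T\big].
\]
Dropping the nonnegative risk term, we obtain
\begin{equation}\label{coercive}
b(z,z)\ge\sum_{i=1}^d\E\Big[\kappa_i\int_0^T|\dot z^i|^2\dd t-\tfrac12(\alpha_i-4\underline A_i)\,|z_T^i|^2\Big]\ge c\,\|z\|^2,
\end{equation}
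where $c:=\min_i\big(\kappa_i-\frac T2(\alpha_i-4\underline A_i)^+\big)$ is positive by \eqref{condition}. By the Lax--Milgram lemma with $\ell=-b(q,\cdot)$, there is a unique $Q\in q+\X$ such that
\begin{equation}\label{equilibrium}
b(Q,z)=0\qquad\text{for all }z\in\X.
\end{equation}

\emph{Uniqueness.} If $f$ solves \eqref{fixed}, then \eqref{weak} says that $Q^f$ solves \eqref{equilibrium}. So $Q^f=Q$, and $f=\Imp\,\E\dot Q$ is determined.

\emph{Existence.} Set $f:=\Imp\,\E\dot Q$. Taking in \eqref{equilibrium} the paths $z$ that do not depend on $(q,a)$, and using Fubini's theorem, we find
\[
K\,\E\dot Q_t=\int_t^T\big(f_s-\E[\gamma^a\Sigma Q_s]\big)\dd s-2\,\E[\Pen^aQ_T]\qquad\text{for a.e.\ }t.
\]
We may therefore take $f$ continuous. By \eqref{weak} and \eqref{equilibrium}, $B(Q-Q^f,z)=0$ for all $z\in\X$, and the choice $z=Q-Q^f$ gives $Q=Q^f$. Thus \eqref{fixed} holds for a.e.\ $t$, and then for all $t$ because both sides are continuous.
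\end{proof}

\subsection{Comments On The Assumptions}
The last sentence of Theorem \ref{main} is \cite[Theorem 2.3]{LM}, with an explicit $\alpha_0$. The further assumption of \cite{LM} that the marginal of $m_0$ on $D$ is a.e.\ nonzero is not needed.

If $\alpha_i\le4\underline A_i$ for all $i$, condition \eqref{condition} holds for every horizon and all liquidity parameters. This covers the parameters fitted to market data in \cite[Section 3.3]{LM}, where $A_i=10$ and $\alpha_i\le2.5\times10^{-4}$.

\section{Multiple Equilibria Under A Large Market Impact}\label{sec-example}

We do not claim that \eqref{condition} is necessary. For instance, with one asset and identical preferences, the equation for the mean inventory is uniquely solvable for every impact \cite[Proposition 3.1]{CL}. However, the condition cannot simply be deleted.

\begin{proposition}\label{prop-example}
There are data satisfying \eqref{standing}, with $d=3$ and identical preferences, for which \eqref{MFG} has infinitely many solutions.
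\end{proposition}

\begin{proof}
Take $D=[0,1]$, $K=I$, $\gamma^a=1$, $\Imp=\diag(\alpha,0,0)$, and let $m_0(q,a)$ be the standard Gaussian density in $q$. It suffices to find $\Sigma$, $T$, $\alpha>0$ and a path $Z$ such that
\begin{equation}\label{goal}
\ddot Z+\Imp\dot Z=\Sigma Z,\qquad Z_0=0,\qquad Z_T^i\,\dot Z_T^i<0\quad(i=1,2,3).
\end{equation}
Indeed, set $A_i^a:=-\dot Z_T^i/(2Z_T^i)>0$. For $\lambda\in\R$ and $f=\lambda\Imp\dot Z$, \eqref{char} shows that $Q^f=Q^0+\lambda Z$. The path $Q^0$ is linear in $q$ and independent of $a$, so $\E\dot Q^0=0$ and $f$ solves \eqref{fixed}. These drifts are distinct because $\alpha\dot Z^1_T\ne0$.

Write points of $\R^3$ as $x=(x^1,\hat x)\in\R\times\R^2$, and set
\[
R:=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad w:=(15,-4),\qquad y:=(13,-1),
\]
so that $Rw=(26,7)$ and $R(y-w)=(-1,4)$. Define the symmetric positive definite matrix $\Sigma$ by $\Sigma x\cdot x:=(x^1)^2+|R(\hat x-x^1w)|^2$. Then
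\[
\Sigma x=\big(x^1-Rw\cdot R(\hat x-x^1w),\ R^2(\hat x-x^1w)\big),
\]
and the first component of $\Sigma(1,y)$ is $1-2=-1$.

The solution of $\ddot Y=R^2(Y-w)$, $Y_0=0$, $Y_T=y$ is
\[
Y_t=w+\sinh(TR)^{-1}\big[\sinh(tR)(y-w)-\sinh((T-t)R)\,w\big].
\]
Since $R$ is positive definite, $\dot Y_T\to R(y-w)=(-1,4)$ as $T\to\infty$. Fix $T$ such that the components of $\dot Y_T$ have signs $(-,+)$.

Let $Z$ solve the differential equation in \eqref{goal} with $Z_0=0$ and $\dot Z_0=(\alpha,\dot Y_0)$. Equivalently,
\begin{align*}
Z_t^1&=1-e^{-\alpha t}+\frac1\alpha\int_0^t\big(1-e^{-\alpha(t-s)}\big)(\Sigma Z_s)^1\dd s,\\
\hat Z_t&=t\,\dot Y_0+\int_0^t(t-s)\,R^2\big(\hat Z_s-Z_s^1w\big)\dd s.
\end{align*}
By Gr\"onwall's lemma, $Z$ is bounded on $[0,T]$ uniformly in $\alpha\ge1$. So $Z_t^1=1-e^{-\alpha t}+O(1/\alpha)$, uniformly in $t$. The path $Y$ solves the second equation with $1$ in place of $Z^1$, and Gr\"onwall's lemma again gives $\hat Z\to Y$ in $\C^1([0,T])$ as $\alpha\to\infty$. In particular $Z\to(1,Y)$ uniformly on $[T/2,T]$, whence
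\[
\alpha\dot Z_T^1=\alpha^2e^{-\alpha T}+\int_0^T\alpha e^{-\alpha(T-s)}(\Sigma Z_s)^1\dd s\ \longrightarrow\ \big(\Sigma(1,y)\big)^1=-1.
\]
For large $\alpha$, the components of $Z_T$ have signs $(+,+,-)$ and those of $\dot Z_T$ have signs $(-,-,+)$. This is \eqref{goal}.
\end{proof}

\begin{remark}
The uniqueness in \cite[Theorem 2.3]{LM} is deduced there from \cite[Proposition 2.1]{LM}, which asserts uniqueness for every $\Imp$ and for a class of Hamiltonians containing the quadratic ones. Proposition \ref{prop-example} shows that this assertion is too general. In the final energy identity of its proof, the term $\Imp\bar{\mathbf E}(T)\cdot\bar{\mathbf E}(T)$, where $\bar{\mathbf E}$ is the difference of two mean inventories, is added to the positive term. The preceding computation gives it a minus sign, like the impact term in \eqref{coercive}. Theorem \ref{main} shows that the statement of \cite[Theorem 2.3]{LM}, which assumes a small impact, is nevertheless correct.
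\end{remark}

\end{document}
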